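# Prime Implicate Recognition in Modal Logic: A Short Proof of PSPACE-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Prime implicates and prime implicants are standard tools in knowledge compilation and abduction. Bienvenu (2009) extended them to the modal logic $\mathcal K$ under local consequence, taking a clause to be a disjunction of propositional literals and of $\Box$- and $\Diamond$-formulae in negation normal form. She proved that recognizing these prime implicates is PSPACE-complete, by splitting the clause into three kinds of parts and developing a test for each kind. This paper gives a shorter proof. We show that if an implicate is not prime, then some strictly stronger implicate has length at most cubic in the combined length of the formula and the given clause. Exhaustive search therefore runs in polynomial space, even though prime implicates can be exponentially long. The only outside result used is the PSPACE-completeness of satisfiability. The proof allows any number of modalities, so it also covers $\mathcal K_n$ and $\mathcal{ALC}$ concept expressions without a TBox.

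## 1. Introduction

The prime implicates of a formula are the strongest clauses that it entails, and its prime implicants are the weakest terms that entail it. In artificial intelligence, the former serve as a compiled form of a knowledge base (Darwiche & Marquis, 2002), and the latter serve as explanations and diagnoses (de Kleer, Mackworth, & Reiter, 1992). Both uses lead to the *recognition problem*: given a formula $\varphi$ and a clause $\lambda$, decide whether $\lambda$ is a prime implicate of $\varphi$.

In propositional logic, a non-tautologous clause can only be strengthened by deleting literals, so there are few candidates to examine. In modal logic one can also strengthen the formula behind a modal operator, or replace one $\Box$-formula by a disjunction of several stronger ones. A stronger clause may thus be much longer than the original.

Bienvenu (2007, 2009) compared several definitions of clauses for $\mathcal K$, selected one called **D4**, and proved that recognition for this definition is PSPACE-complete. She observed that trying all clauses up to the maximal length of a prime implicate yields only an EXPSPACE bound. To reach PSPACE, her proof normalizes $\lambda$ and decomposes the problem into a propositional part, $\Box$-parts and a $\Diamond$-part (2009, Theorem 25). It then gives a test for each kind of part (Theorems 26–29) and verifies their combination (Theorems 32 and 34). These steps rest on a structural characterization of entailment between clauses and on a polynomial-space enumeration of a disjunctive normal form. Later work by Raut (2015, 2018) concerns generation, and we are not aware of a simpler proof for recognition.

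Our observation is that the exhaustive search can stop much earlier. To refute primality, it suffices to find *some* strictly stronger implicate, prime or not, and there is always one of cubic length. We write this witness down explicitly and verify it by modifying the successors of a single world. None of the machinery listed above is needed.

The ingredients have familiar sources. Keeping one successor for each true $\Diamond$-formula is the usual selection method (cf. Blackburn, de Rijke, & Venema, 2001). Describing a world by the types of its successors is the idea behind the normal forms of Fine (1975). Our witness has the shape of one level of the product that Baader, Küsters, and Molitor (1999) use to compute least common subsumers. Bienvenu's test for the $\Diamond$-part already searches through sets of arguments of outermost modal operators, and our types are built from these arguments. Restricting attention to a special family of generalizations is also the idea behind *frontiers* of queries (ten Cate & Dalmau, 2021; Funk, Jung, & Lutz, 2022). What is new here, to our knowledge, is the polynomial bound on witnesses and the proof that it yields.

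We fix notation in Section 2, construct the witness in Section 3, and derive the complexity of recognition in Section 4. Section 5 closes with two questions. All proofs are given in the appendix.

## 2. Preliminary Definitions and Notation

Formulae are built from propositional variables using $\neg$, $\wedge$, $\vee$ and the operators $\Box_i$, $\Diamond_i$ for $i\in I$. Taking $I=\{1,\dots,n\}$ gives $\mathcal K_n$, and $\mathcal K$ is $\mathcal K_1$, where we omit the index. Taking $I$ to be all positive integers gives a notational variant of $\mathcal{ALC}$ (Schild, 1991). Everything below applies to each of these choices of $I$.

The *length* $|\varphi|$ counts occurrences of variables, connectives and modal operators. A formula is in *negation normal form* (NNF) if only variables are negated. Pushing negations inward gives an equivalent formula $\mathbf{Nnf}(\varphi)$ in NNF, of length at most $2|\varphi|$. We write $\top$ for $a\vee\neg a$, where $a$ is a variable of the formula under discussion.

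We use Kripke semantics with arbitrary accessibility relations and leave the model implicit. A world $w$ has a propositional valuation and a set $R_i(w)$ of $i$-successors for each $i$. It satisfies $\Box_i\theta$ if all members of $R_i(w)$ satisfy $\theta$, and it satisfies $\Diamond_i\theta$ if some member does. Entailment is *local*: $\varphi\models\psi$ means that every world satisfying $\varphi$, in any model, satisfies $\psi$. If in addition $\psi\not\models\varphi$, then $\varphi$ is *strictly stronger* than $\psi$, and $\psi$ is *strictly weaker* than $\varphi$.

We can always form a world with a prescribed valuation and prescribed sets of successors. To do so, take the disjoint union of the models involved and add a fresh world with the required outgoing edges and no incoming edges. The old worlds satisfy the same formulae as before. Whenever we "change" the valuation or the successors of a world, we mean that a fresh world is formed in this way.

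The following is the only result that we use without proof.

**Theorem 1** (Ladner, 1977; Halpern & Moses, 1992; Schmidt-Schauß & Smolka, 1991). *Satisfiability is PSPACE-complete for $\mathcal K$, for each $\mathcal K_n$, and for $\mathcal{ALC}$ concept expressions without a TBox.*

Since PSPACE is closed under complement, unsatisfiability and entailment are PSPACE-complete as well. Clauses and terms are those of Bienvenu's definition **D4**.

**Definition 2.** A *literal* is a variable, a negated variable, or a formula $\Box_i\theta$ or $\Diamond_i\theta$ with $\theta$ in NNF. A *clause* is a non-empty disjunction of literals, and a *term* is a non-empty conjunction of literals.

**Definition 3.** An *implicate* of $\varphi$ is a clause entailed by $\varphi$. It is *prime* if no implicate of $\varphi$ is strictly stronger. An *implicant* of $\varphi$ is a term that entails $\varphi$. It is *prime* if no implicant of $\varphi$ is strictly weaker.

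The map $\psi\mapsto\mathbf{Nnf}(\neg\psi)$ exchanges clauses with terms and reverses entailment. Hence $\lambda$ is a (prime) implicate of $\varphi$ exactly when $\mathbf{Nnf}(\neg\lambda)$ is a (prime) implicant of $\neg\varphi$. We refer to this as *duality*.

## 3. Short Witnesses to Non-Primality

We work with implicants, because the models of a term are easier to describe than those of a clause. Let $\kappa$ be an implicant of $\varphi$ that is not prime, and put $N=|\varphi|+|\kappa|$. Fix a term $\kappa'$ and a world $w$ such that

$$\kappa\models\kappa'\models\varphi,\qquad w\models\kappa',\qquad w\not\models\kappa .$$

We have no bound on the length of $\kappa'$. The plan is to weaken $\kappa$ just enough to admit a pruned version of $w$.

**The relevant formulae.** Consider the modal operators of $\varphi$ and $\kappa$ that are not in the scope of another modal operator. Let $\mathcal D$ contain $\Diamond_i\theta$ for each such occurrence $\Diamond_i\theta$, and $\Diamond_i\neg\theta$ for each such occurrence $\Box_i\theta$. We call $\xi$ an *argument* if $\Diamond_i\xi\in\mathcal D$ for some $i$.

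Two worlds *agree* if they have the same valuation and satisfy the same members of $\mathcal D$. Both $\varphi$ and $\kappa$ are equivalent to Boolean combinations of their variables and members of $\mathcal D$. Each of them therefore has the same truth value at worlds that agree.

**Pruning $w$.** For each $\Diamond_i\xi\in\mathcal D$ true at $w$, select one $i$-successor of $w$ that satisfies $\xi$. Let $F_i$ be the set of selected $i$-successors. The *type* $\tau_s$ of a selected world $s$ is the conjunction of the arguments true at $s$ and the negations of the arguments false at $s$.

**Weakening $\kappa$.** Let $J$ consist of the index $1$ and the indices occurring in $\varphi$ or $\kappa$. Let $\Gamma$ be the set of propositional literals that are conjuncts of $\kappa$. For $i\in I$, let $\beta_i$ be the conjunction of all $\theta$ such that $\Box_i\theta$ is a conjunct of $\kappa$, or $\top$ if there are none. Put

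$$A_i=\{\theta\wedge\beta_i \mid \Diamond_i\theta\text{ is a conjunct of }\kappa\}.$$

Every member of $A_i$ entails $\beta_i$, and

$$\kappa\;\equiv\;\bigwedge_{l\in\Gamma}l\;\wedge\;\bigwedge_{i\in J}\Big(\Box_i\beta_i\;\wedge\bigwedge_{\alpha\in A_i}\Diamond_i\alpha\Big).\tag{1}$$

Our witness $\kappa^*$ is the negation normal form of

$$\bigwedge_{l\in\Gamma,\ w\models l}l\;\wedge\;\bigwedge_{i\in J}\Big(\Box_i\big(\beta_i\vee\bigvee_{s\in F_i}\tau_s\big)\;\wedge\bigwedge_{\alpha\in A_i,\ s\in F_i}\Diamond_i(\alpha\vee\tau_s)\Big),\tag{2}$$

where empty conjunctions and disjunctions are omitted. Since $1\in J$, at least one conjunct remains, so $\kappa^*$ is a term.

**Example 4.** Let $\varphi=\bigvee_{j=1}^m(\Diamond a_j\wedge\Diamond b_j)$ with $m\ge2$, and let $\kappa=\Diamond a_1\wedge\Diamond b_1$. The formula $\varphi$ is equivalent to the term $\kappa'$ whose $2^m$ conjuncts are the formulae $\Diamond(d_1\vee\dots\vee d_m)$ with $d_j\in\{a_j,b_j\}$. This is the dual of Bienvenu's example of an exponentially long prime implicate (2009, Theorem 18).

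Let $w$ have two successors: $s$, where only $a_2$ is true, and $t$, where only $b_2$ is true. With tautologous parts omitted, (2) becomes

$$\Diamond(a_1\vee\tau_s)\wedge\Diamond(a_1\vee\tau_t)\wedge\Diamond(b_1\vee\tau_s)\wedge\Diamond(b_1\vee\tau_t).$$

This term is equivalent to $\kappa\vee(\Diamond\tau_s\wedge\Diamond\tau_t)$. It shows that $\kappa$ is not prime, and its length is linear in $m$.

The first property of $\kappa^*$ comes from comparing (1) with (2).

**Lemma 5.** *The term $\kappa^*$ is strictly weaker than $\kappa$ and has length $O(N^3)$.*

The second property is the core of the argument. Given a world $x$ that satisfies $\kappa^*$, we combine some successors of $x$ with some successors of $w$. The resulting world agrees with $x$ and satisfies $\kappa'$.

**Lemma 6.** *If $\kappa$ is satisfiable, then $\kappa^*\models\varphi$.*

An unsatisfiable $\kappa$ is easily handled directly, and duality transfers the result to implicates.

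**Theorem 7.** *There is a constant $k$ such that the following hold for every formula $\varphi$.*

1. *If $\kappa$ is a non-prime implicant of $\varphi$, then $\varphi$ has an implicant that is strictly weaker than $\kappa$ and has length at most $k(|\varphi|+|\kappa|)^3$.*
2. *If $\lambda$ is a non-prime implicate of $\varphi$, then $\varphi$ has an implicate that is strictly stronger than $\lambda$ and has length at most $k(|\varphi|+|\lambda|)^3$.*

*In both cases, the witness can be chosen to use only the variables and indices of the two given formulae, together with the index $1$.*

**Example 8.** Bienvenu (2009, Example 30) considers the formula $\varphi=a\wedge(\Box(b\wedge c)\vee\Box(e\vee f))\wedge\Diamond(a\wedge b)$ and its non-prime implicate $\lambda=\Diamond(a\wedge b)$. We apply the construction to $\neg\varphi$ and $\kappa=\Box(\neg a\vee\neg b)$. Let $w$ have a single successor $s$, where only $a$ and $b$ are true. Then $\tau_s\equiv a\wedge b\wedge\neg c\wedge\neg e\wedge\neg f$ and $\kappa^*\equiv\Box(\neg a\vee\neg b\vee\tau_s)$. The negation of $\kappa^*$ is equivalent to $\Diamond(a\wedge b\wedge(c\vee e\vee f))$, an implicate of $\varphi$ that is strictly stronger than $\lambda$.

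## 4. Recognizing Prime Implicates

For the lower bound we keep Bienvenu's reduction (2009, Theorem 24), which the appendix repeats.

**Theorem 9.** *It is PSPACE-hard to decide whether a given clause is a prime implicate of a given formula.*

For the upper bound, Theorem 7 lets us check Definition 3 directly, as shown in Figure 1.

> **Function SearchPI**$(\lambda,\varphi)$
>
> *Input:* a clause $\lambda$ and a formula $\varphi$
>
> (1) Answer **no** unless $\varphi\models\lambda$.
>
> (2) Go through the clauses $\mu$ of length at most $k(|\varphi|+|\lambda|)^3$ that use only the variables and indices of the input and the index $1$. Answer **no** if one of them satisfies $\varphi\models\mu$, $\mu\models\lambda$ and $\lambda\not\models\mu$.
>
> (3) Answer **yes**.

Figure 1: Recognition by exhaustive search. The constant $k$ is that of Theorem 7.

**Theorem 10.** *The algorithm **SearchPI** decides in polynomial space whether $\lambda$ is a prime implicate of $\varphi$.*

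Theorems 9 and 10, together with duality, give Bienvenu's result.

**Corollary 11.** *With clauses and terms as in Definition 2 and with local entailment, recognizing prime implicates and recognizing prime implicants are both PSPACE-complete. This holds for $\mathcal K$, for each $\mathcal K_n$, and for $\mathcal{ALC}$ concept expressions without a TBox.*

## 5. Conclusion and Future Work

We have derived the PSPACE upper bound for recognition from one fact: an implicate that is not prime is refuted by an implicate of cubic length. Exponentially long prime implicates are no obstacle, because the refuting clause need not be prime. The gain lies in the proof. **SearchPI** is not meant to compete in practice with Bienvenu's more directed algorithm.

Two questions remain. We have not tried to minimize the exponent in Theorem 7, and we do not know its optimal value. Also, our proof uses the freedom to give a fresh world arbitrary successors, which is lost under conditions such as transitivity. It would be interesting to know which other modal logics admit polynomial witnesses.

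## Appendix A. Proofs

The two lemmas use the notation of Section 3.

**Lemma 5** *The term $\kappa^*$ is strictly weaker than $\kappa$ and has length $O(N^3)$.*

*Proof.* Each conjunct of (2) follows from a conjunct of (1), so $\kappa\models\kappa^*$.

Let $w_0$ be a world with the valuation of $w$ and with $R_i(w_0)=F_i$ for all $i$. Every selected world $s$ satisfies $\tau_s$, so $w_0$ satisfies (2). By the choice of the sets $F_i$, the world $w_0$ agrees with $w$, so $w_0\not\models\kappa$. Hence $\kappa^*\not\models\kappa$.

The members of $\mathcal D$ come from non-overlapping parts of $\varphi$ and $\kappa$, so the arguments have total length at most $N$. Thus each $\tau_s$ has length $O(N)$, as does each $\beta_i$ and each $\alpha\in A_i$. Moreover, $\sum_i|F_i|\le N$, $\sum_i|A_i|\le N$ and $|J|\le N+1$. So (2) has at most $N^2$ $\Diamond$-conjuncts, each of length $O(N)$, and its other conjuncts have total length $O(N^2)$. Passing to NNF at most doubles the length. ∎

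**Lemma 6** *If $\kappa$ is satisfiable, then $\kappa^*\models\varphi$.*

*Proof.* Let $x\models\kappa^*$. For each $i\in I$, put

$$
\begin{aligned}
B_i&=\{t\in R_i(x)\mid t\models\beta_i\},\\
C_i&=\{s\in R_i(w)\mid \text{for all }\Diamond_i\xi\in\mathcal D,\ s\models\xi\text{ implies }x\models\Diamond_i\xi\}.
\end{aligned}
$$

Let $y$ be a world with the valuation of $x$ and with $R_i(y)=B_i\cup C_i$ for all $i$. We show that $y$ agrees with $x$ and satisfies $\kappa'$. Since $\kappa'\models\varphi$, this gives $y\models\varphi$, and hence $x\models\varphi$.

*The world $y$ agrees with $x$.* Let $\Diamond_i\xi\in\mathcal D$. If some member of $B_i\cup C_i$ satisfies $\xi$, then $x\models\Diamond_i\xi$ by the definitions of these sets.

Conversely, suppose that $t\in R_i(x)$ satisfies $\xi$. If $t\models\beta_i$, then $t\in B_i$. Otherwise, the $\Box_i$-conjunct of (2) gives $t\models\tau_s$ for some $s\in F_i$, so $s$ and $t$ satisfy the same arguments. Then $s\models\xi$, and $s\in C_i$ because $t$ is an $i$-successor of $x$. In both cases $y\models\Diamond_i\xi$.

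*The world $y$ satisfies $\kappa'$.* Let $l$ be a conjunct of $\kappa'$, so that $\kappa\models l$ and $w\models l$. Fix a world $z\models\kappa$. We consider the three possible forms of $l$.

(a) *$l$ is a propositional literal.* We must have $l\in\Gamma$. Otherwise, setting the variable of $l$ at $z$ so as to falsify $l$ would preserve (1), contradicting $\kappa\models l$. Since $w\models l$, the literal $l$ is a conjunct of (2). It is therefore true at $x$, and so at $y$.

(b) *$l=\Box_i\theta$.* Adding $B_i$ to the $i$-successors of $z$ preserves (1). The resulting world satisfies $l$, so all members of $B_i$ satisfy $\theta$. All members of $C_i$ do too, since $C_i\subseteq R_i(w)$ and $w\models l$. Hence $y\models l$.

(c) *$l=\Diamond_i\theta$.* Suppose first that $x\models\Diamond_i\alpha$ for every $\alpha\in A_i$. Each such $\alpha$ entails $\beta_i$, so it is true at some member of $B_i$. Replacing the $i$-successors of $z$ by $B_i$ therefore preserves (1). The resulting world satisfies $l$, so some member of $B_i$ satisfies $\theta$, and $y\models l$.

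Suppose instead that $x\not\models\Diamond_i\alpha$ for some $\alpha\in A_i$. The conjuncts $\Diamond_i(\alpha\vee\tau_s)$ of (2) then give $x\models\Diamond_i\tau_s$ for every $s\in F_i$. By the choice of $F_i$, every $\Diamond_i\xi\in\mathcal D$ that is true at $w$ is thus true at $x$. This means that $C_i=R_i(w)$. Since $w\models l$, some member of $C_i$ satisfies $\theta$, and again $y\models l$. ∎

**Theorem 7** *There is a constant $k$ such that every non-prime implicant $\kappa$ of $\varphi$ has a strictly weaker implicant of length at most $k(|\varphi|+|\kappa|)^3$, and every non-prime implicate $\lambda$ of $\varphi$ has a strictly stronger implicate of length at most $k(|\varphi|+|\lambda|)^3$. The witness needs only the variables and indices of the given formulae and the index $1$.*

*Proof.* Let $\kappa$ be a non-prime implicant of $\varphi$, and take $w$ and $\mathcal D$ as in Section 3. If $\kappa$ is satisfiable, then $\kappa^*$ is a witness of length $O(N^3)$ by Lemmas 5 and 6.

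Suppose that $\kappa$ is unsatisfiable. For each variable of $\varphi$ and each member of $\mathcal D$, take either that formula or its negation, whichever is true at $w$. The NNF of the conjunction of these formulae is a term of length $O(N)$. It determines the truth value of $\varphi$, and $w\models\varphi$, so it entails $\varphi$. It is satisfiable, and so it is strictly weaker than $\kappa$.

Now let $\lambda$ be a non-prime implicate of $\varphi$. By duality, $\mathbf{Nnf}(\neg\lambda)$ is a non-prime implicant of $\neg\varphi$. Let $\rho$ be the strictly weaker implicant of $\neg\varphi$ obtained above. Then $\mathbf{Nnf}(\neg\rho)$ is an implicate of $\varphi$ that is strictly stronger than $\lambda$. These translations increase lengths by at most a constant factor, so one constant $k$ serves for both statements.

None of the constructions introduces a new variable, or a new index other than $1$. ∎

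**Theorem 9** *It is PSPACE-hard to decide whether a given clause is a prime implicate of a given formula.*

*Proof.* The unsatisfiable clause $\Diamond_1(a\wedge\neg a)$ is an implicate of $\varphi$ exactly when $\varphi$ is unsatisfiable. In that case it is prime, since no clause is strictly stronger. Unsatisfiability is PSPACE-hard by Theorem 1. ∎

**Theorem 10** *The algorithm **SearchPI** decides in polynomial space whether $\lambda$ is a prime implicate of $\varphi$.*

*Proof.* An answer **no** is correct by Definition 3. If the answer is **yes**, then $\lambda$ is an implicate of $\varphi$ and none of the candidates in Step 2 is a strictly stronger implicate. So $\lambda$ is prime by Theorem 7.

Each candidate can be written with polynomially many bits. The candidates can therefore be enumerated in polynomial space, by running through all strings up to that length and discarding those that are not candidates. Each entailment test has an input of polynomial size, so it takes polynomial space by Theorem 1. This space is reused from one test to the next. ∎

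**Corollary 11** *With clauses and terms as in Definition 2 and with local entailment, recognizing prime implicates and recognizing prime implicants are both PSPACE-complete for $\mathcal K$, for each $\mathcal K_n$, and for $\mathcal{ALC}$ concept expressions without a TBox.*

*Proof.* For implicates, combine Theorems 9 and 10. Duality gives polynomial-time reductions between the two recognition problems in both directions. ∎
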